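# A Short Convergence Proof for Sampling-based Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Suttle et al. (2024) that policy gradient ascent, with policies truncated to safe action sets, converges almost surely to the set of stationary points of the discounted return. One averaging inequality, applied to a single action and then to a trajectory, shows that the return is smooth. The cube of the gradient norm then has summable increments, and convergence follows. We need no irreducibility, no uniform lower bound on the probability of a safe action, no martingale convergence theorem, and no crossing argument. Two examples show that stronger readings permitted by the original wording are false: the iterates need not have a limit, and the score estimate cannot be replaced by a biased plug-in estimate of fixed sample size.

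## 1 INTRODUCTION

Reinforcement learning (RL) on physical systems must respect safety constraints during training as well as after it. A common remedy is to correct unsafe actions with a safety filter (Cheng et al., 2019), but then the policy being executed differs from the one being optimized. Suttle et al. (2024) instead condition the policy on the set of safe actions and optimize the conditioned policy directly. Their main theorem states that the resulting algorithm, Safe-RPG, converges to the stationary points of the discounted return.

Their analysis has several layers. It establishes irreducibility of the induced Markov chain and invokes the policy gradient theorem. It controls the score of the truncated policy by estimating the normalizing constant, its reciprocal, and its gradient separately. It then appeals to Zhang et al. (2020) for smoothness of the return, unbiasedness of the rollouts, and a supermartingale argument for convergence.

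In this work, we replace all of these layers with an argument of about a page (Appendix A). Its tools are elementary calculus, conditional expectation, and dominated and monotone convergence. It rests on two observations.

First, truncation subtracts from the score its conditional mean, and each term of the gradient of the return is also a mean. A single inequality on the Lipschitz dependence of means controls both, and the normalizing constant never has to be bounded.

Second, let $g_k$ be the gradient norm and $\alpha_k$ the stepsize at iteration $k$. The usual ascent inequality gives $\sum_k\alpha_k\mathbb E g_k^2<\infty$, and what remains is to exclude oscillation of $g_k$. The expected absolute increments of $g_k^3$ are of order $\alpha_k\mathbb E g_k^2+\alpha_k^2$, which is already known to be summable. Hence $g_k$ converges, and its limit must be zero.

The original statement needs two clarifications. Its conclusion, written $\lim_k\theta_k\in\Theta^*$, is described in the accompanying text as convergence to the *set* $\Theta^*$, and this is what we prove. Its reduction to Zhang et al. (2020) requires an unbiased score estimate, and we assume this explicitly. Section 4 shows that the theorem is false without either clarification.

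### 1.1 Related Work

The closest works are Suttle et al. (2024, Theorem 1) and Zhang et al. (2020, Theorem 4.2 of the arXiv version), from which the setting and algorithm are taken. Differentiating trajectory likelihoods is classical (Williams, 1992; Baxter and Bartlett, 2001) and is a known route to smoothness of the return (Yuan et al., 2022). The centering of the score under normalization is also a standard identity. Stolz et al. (2025) study numerical approximation of the normalizing constant of truncated policies.

Almost sure convergence of gradients in stochastic gradient methods is established in general by Bertsekas and Tsitsiklis (2000). The shortest earlier route we know is the one in Li and Orabona (2019). It combines the telescoped ascent inequality (see Ghadimi and Lan, 2013), which we also use, with a lemma on sequences due to Alber et al. (1998). That lemma requires increments of order $\alpha_k$ along each sample path, and its usual proof examines excursions between two levels. Kar et al. (2026) carry out such a crossing argument for policy gradients. Orabona (2020) extends the lemma to noise of finite variance with the help of martingale convergence; see Mukherjee and Liu (2026) for a recent application.

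Our proof replaces the excursion lemma and the martingale step by one polynomial identity. The idea of taking a cube comes from deterministic control theory. Tao (1997) uses it to show that a square-integrable function with bounded derivative tends to zero (see also Farkas and Wegner, 2016). We have not seen it applied to stochastic gradient iterations.

## 2 PROBLEM SETTING

Let $(\mathcal X,\mathcal U,\mathcal P,r,\gamma)$ be a Markov decision process with Euclidean state and action spaces, discount factor $\gamma\in[0,1)$, and start state $x_0$. The transition kernel $\mathcal P$ is arbitrary, so deterministic dynamics are included. Each state $x$ has a set $C(x)\subseteq\mathcal U$ of safe actions. We write $\mu$ for Lebesgue measure and take all data, including the graph of $C$, to be measurable.

Policies are probability densities $\pi_\theta(\cdot|x)$ indexed by a closed convex set $\Theta\subseteq\mathbb R^d$ with nonempty interior. Derivatives are in $\theta$ and are taken relative to $\Theta$. Suttle et al. take $\Theta$ compact, and Zhang et al. take $\Theta=\mathbb R^d$. The former do not state convexity, but use it when they deduce Lipschitz bounds from gradient bounds.

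**Assumption 1.** For every $x$, $0<\mu(C(x))<\infty$.

Finiteness is needed only to sample uniformly from $C(x)$.

**Assumption 2.** The reward satisfies $|r|\le U$. For all $x,u$, the density $\pi_\theta(u|x)$ is positive and differentiable in $\theta$. Its score $s_\theta(x,u)=\nabla\log\pi_\theta(u|x)$ has norm at most $B$ and is $L$-Lipschitz in $\theta$.

These conditions are contained in Assumptions 1, 5 and 6 of Suttle et al. (2024). We do not use their Assumptions 2, 3 and 4.

The truncated policy is supported on $C(x)$, where it is given by

$$
\pi^C_\theta(u|x)=\frac{\pi_\theta(u|x)}{Z_\theta(x)},\qquad Z_\theta(x)=\int_{C(x)}\pi_\theta(v|x)\,dv>0 .
$$

Let $\mathbb E_\theta$ denote expectation over a trajectory $(x_t,u_t)_{t\ge0}$ generated by $\pi_\theta^C$ from $x_0$, and put $r_t=r(x_t,u_t)$. The objective and its stationary set are

$$
J(\theta)=\sum_{n\ge0}\gamma^n\,\mathbb E_\theta[r_n],\qquad \Theta^*=\{\theta\in\Theta:\nabla J(\theta)=0\}. \tag{1}
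$$

The series converges absolutely and $|J|\le U/(1-\gamma)$, whatever the ergodic properties of the chain.

## 3 THEORETICAL RESULTS

We show that $J$ is smooth (§3.1), describe the score estimates (§3.2), recall the algorithm (§3.3), and state its convergence (§3.4). The proofs are in the supplementary material, where Appendix A contains everything needed for Theorem 1.

### 3.1 Discounted Return is Smooth

All the regularity we need comes from the following fact about averages.

**Lemma 1.** *Let $\nu$ be a measure. Let $p_\theta(z)>0$ be $\nu$-integrable in $z$ and differentiable in $\theta\in\Theta$, with $\|\nabla\log p_\theta(z)\|\le b$.*

*(i) For every bounded measurable $h$,*

$$
\nabla\int h\,p_\theta\,d\nu=\int h\,(\nabla\log p_\theta)\,p_\theta\,d\nu .
$$

*(ii) Suppose each $p_\theta$ is a probability density. If a measurable vector-valued function $h_\theta(z)$ has norm at most $a$ and is $\ell$-Lipschitz in $\theta$, then $\theta\mapsto\int h_\theta\,p_\theta\,d\nu$ is $(\ell+ab)$-Lipschitz.*

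For $u\in C(x)$, write $\psi_\theta(x,u)=\nabla\log\pi_\theta^C(u|x)$. Along a trajectory, put $\Psi_n=\sum_{t=0}^n\psi_\theta(x_t,u_t)$. Applying Lemma 1 to one action and then to a trajectory gives the next result.

**Lemma 2.** *Under Assumptions 1 and 2,*

$$
\psi_\theta(x,u)=s_\theta(x,u)-m_\theta(x),\qquad m_\theta(x)=\int_{C(x)}s_\theta(x,v)\,\pi^C_\theta(v|x)\,dv. \tag{2}
$$

*This score has norm at most $2B$ and is $2(L+B^2)$-Lipschitz in $\theta$. Moreover,*

$$
\nabla J(\theta)=\sum_{n\ge0}\gamma^n\,\mathbb E_\theta[r_n\Psi_n], \tag{3}
$$

*and $\nabla J$ is Lipschitz with constant*

$$
\Lambda=\frac{2U(L+B^2)}{(1-\gamma)^2}+\frac{4UB^2(1+\gamma)}{(1-\gamma)^3}.
$$

None of these constants depends on the safe sets or the dynamics.

### 3.2 Score Estimates

A *score estimate* is a random vector $\hat\psi$ computed by a fixed rule from $(\theta,x,u)$ and fresh randomness. It is *unbiased* if $\mathbb E[\hat\psi\mid\theta,x,u]=\psi_\theta(x,u)$. The exact score is one example. By (2), other examples have the form $\hat\psi=s_\theta(x,u)-\hat m$, where $\hat m$ estimates $m_\theta(x)=\nabla Z_\theta(x)/Z_\theta(x)$.

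Suttle et al. draw $v_1,\dots,v_M$ independently and uniformly from $C(x)$. They form $\hat Z=\frac{\mu(C(x))}{M}\sum_{l=1}^M\pi_\theta(v_l|x)$ and differentiate it with the samples held fixed. They treat $\pi_\theta^C$, and hence $Z_\theta$, as available, but also discuss estimating $Z_\theta$. This suggests two choices:

$$
\hat m^{\rm known}=\frac{\nabla\hat Z}{Z_\theta(x)},\qquad \hat m^{\rm plug}=\frac{\nabla\hat Z}{\hat Z}.
$$

The plug-in choice is biased in general. One additional independent sample $v_0\sim\pi^C_\theta(\cdot|x)$ removes the bias without knowledge of $Z_\theta$:

$$
\hat m^{\rm aug}=\frac{\sum_{l=0}^M\nabla\pi_\theta(v_l|x)}{\sum_{l=0}^M\pi_\theta(v_l|x)} .
$$

This is the device of conditional importance sampling (Andrieu et al., 2010; Cardoso et al., 2022).

**Proposition 1.** *For every $M\ge1$, both $\hat m^{\rm known}$ and $\hat m^{\rm aug}$ yield unbiased score estimates. The second of these score estimates has norm at most $2B$.*

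### 3.3 Algorithm

We write the two consecutive rollouts of Safe-RPG as one trajectory.

> **Algorithm 1: Safe-RPG** (Suttle et al., 2024). Given $\theta_0\in\Theta$, repeat for $k=0,1,\dots$:
>
> 1. Draw independent $T,T'\in\{0,1,\dots\}$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$ and $\mathbb P(T'\ge j)=\gamma^{j/2}$.
> 2. Run $\pi^C_{\theta_k}$ from $x_0$ through time $T+T'$, and set $\hat Q=\sum_{j=0}^{T'}\gamma^{j/2}r_{T+j}$.
> 3. Compute a score estimate $\hat\psi$ at $(\theta_k,x_T,u_T)$.
> 4. Set $G_k=\hat Q\hat\psi/(1-\gamma)$ and $\theta_{k+1}=\theta_k+\alpha_kG_k$.

Every executed action is safe by construction. The algorithm has no projection step, so it is defined only if the iterates remain in $\Theta$. This requirement is implicit in the original theorem and explicit below.

### 3.4 Convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with an unbiased score estimate and deterministic stepsizes $\alpha_k>0$ such that $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Suppose that either*

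*(a) $\Theta$ is compact and, for every $\theta_0\in\Theta$, the iterates almost surely remain in $\Theta$; or*

*(b) $\mathbb E[\|\hat\psi\|^2\mid\theta,x,u]$ is uniformly bounded and, for the given $\theta_0$, the iterates almost surely remain in $\Theta$.*

*Then $\nabla J(\theta_k)\to0$ almost surely. Consequently, almost surely every limit point of $(\theta_k)$ lies in $\Theta^*$, and $\operatorname{dist}(\theta_k,\Theta^*)\to0$ if $\Theta$ is compact.*

Case (a) is the setting of Suttle et al. (2024) and needs no moment condition on the estimate. Case (b) also allows $\Theta=\mathbb R^d$. Its moment condition holds automatically for the exact score and for $\hat m^{\rm aug}$.

**Remark 1.** The plug-in estimate can be used if its sample size $M_k$ grows with $k$. Suppose that the iterates remain in $\Theta$, that

$$
\kappa=\sup_{\theta,x}\ \mu(C(x))\int_{C(x)}\pi_\theta^C(v|x)^2\,dv<\infty,
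$$

and that $\sum_k\alpha_k/M_k<\infty$. Then the conclusions of Theorem 1 still hold (Appendix B).

## 4 COUNTEREXAMPLES

We now justify the two clarifications made in §1. This section is not used in the proof of Theorem 1.

Both examples allow any $\gamma\in[0,1)$ and use the same environment. Take $\mathcal X=\mathcal U=C(x)=[0,1]$, with every state safe, $x_0=0$, and dynamics $x_{t+1}=u_t$. Let $\chi(u)=1$ for $u\le\frac12$ and $\chi(u)=-1$ otherwise. Given a compact convex $\Theta$, a $C^2$ function $F:\Theta\to[-\frac12,\frac12]$, and a bounded function $\rho$, set

$$
\pi_\theta(u|x)=1+F(\theta)\chi(u),\qquad r(x,u)=\rho(u)\,\mathbf 1\{x=0\}.
$$

The density is at least $\frac12$, and the map from action to next state is the identity. All six assumptions of Suttle et al. (2024) therefore hold. Almost surely the state $0$ is never revisited, so

$$
J(\theta)=\mathbb E_\theta[\rho(u_0)],\qquad G_k=\frac{\mathbf 1\{T=0\}}{1-\gamma}\,\rho(u_0)\,\hat\psi. \tag{4}
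$$

### 4.1 Case study 1: Iterates Without a Limit

**Setup.** We adapt the classical spiral examples for gradient flows (Palis and de Melo, 1982; Absil et al., 2005). Let $\Theta$ be the closed disc of radius $3$ about the origin of $\mathbb R^2$, and write $\theta=(1+a)(\cos\varphi,\sin\varphi)$. Put $F=0$ on the closed unit disc, and for $a>0$ put

$$
F=-\frac{a^5(2+\sin\omega)}{200},\qquad \omega=\frac1a-\varphi .
$$

Take $\rho=\mathbf 1\{\chi=1\}$, $\theta_0=(2,0)$, and the exact score.

**Proposition 2.** *For stepsizes as in Theorem 1 with $\sup_k\alpha_k$ sufficiently small, almost surely the iterates remain in $\Theta$ and do not converge.*

### 4.2 Case study 2: Plug-in Scores

**Setup.** Fix any $M\ge1$ and use $\hat m^{\rm plug}$. Take $\Theta=[-1,1]$, $F(\theta)=(3\theta-\theta^3)/4$, $\theta_0=0$, and $\rho=\chi-c$ with $c=8M+1$.

**Proposition 3.** *For stepsizes as in Theorem 1 with $\sum_k\alpha_k^2$ sufficiently small, the iterates remain in $\Theta$, and with positive probability $\operatorname{dist}(\theta_k,\Theta^*)\not\to0$.*

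## 5 CONCLUSION

We have derived the convergence of Safe-RPG from one inequality for averages and one identity for cubes. The proof applies to arbitrary dynamics, and its smoothness constants do not depend on the safe sets. The examples show that convergence to the stationary set cannot be strengthened to convergence to a point, and that unbiasedness cannot simply be dropped. A natural next step is to find an equally short analysis when the parameters are projected onto $\Theta$.

# Supplementary Material

## A Proofs

**Proof of Lemma 1.** Let $\delta=\|\theta'-\theta\|$. The mean value theorem gives $|\log p_{\theta'}-\log p_\theta|\le b\delta$, so

$$
\frac{|p_{\theta'}-p_\theta|}{p_{\theta'}+p_\theta}=\tanh\frac{|\log p_{\theta'}-\log p_\theta|}{2}\le\frac{b\delta}{2}. \tag{5}
$$

For $0<\delta\le1$ we have $p_{\theta'}\le e^bp_\theta$. Hence $|p_{\theta'}-p_\theta|/\delta$ is at most a constant times $p_\theta$, and dominated convergence gives (i).

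For probability densities, (5) gives $\int|p_{\theta'}-p_\theta|\,d\nu\le b\delta$. Part (ii) follows on integrating

$$
h_{\theta'}p_{\theta'}-h_\theta p_\theta=(h_{\theta'}-h_\theta)\,p_{\theta'}+h_\theta\,(p_{\theta'}-p_\theta).\qquad\square
$$

**Proof of Lemma 2.** *One action.* Lemma 1(i), with $p_\theta=\pi_\theta(\cdot|x)$ on $C(x)$ and $h=1$, gives $\nabla\log Z_\theta=m_\theta$. This proves (2) and $\|\psi_\theta\|\le2B$. Now apply Lemma 1(ii) with $p_\theta=\pi^C_\theta(\cdot|x)$, $b=2B$, and $h_\theta=s_\theta$. It shows that $m_\theta$ is $(L+2B^2)$-Lipschitz, so $\psi_\theta$ is $2(L+B^2)$-Lipschitz.

*A trajectory.* The trajectory through time $n$ has density $p_\theta=\prod_{t=0}^n\pi_\theta^C(u_t|x_t)$ with respect to the measure

$$
\mathbf 1_{C(x_0)}(u_0)\,du_0\prod_{t=1}^n\mathcal P(dx_t|x_{t-1},u_{t-1})\,\mathbf 1_{C(x_t)}(u_t)\,du_t ,
$$

which does not depend on $\theta$. Its score $\nabla\log p_\theta=\Psi_n$ has norm at most $2B(n+1)$. By Lemma 1(i),

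$$
\nabla\mathbb E_\theta[r_n]=\mathbb E_\theta[r_n\Psi_n].
$$

This vector has norm at most $2UB(n+1)$, so (1) may be differentiated term by term, which gives (3). By Lemma 1(ii) with $h_\theta=r_n\Psi_n$, the same vector is Lipschitz with constant

$$
2U(L+B^2)(n+1)+4UB^2(n+1)^2 .
$$

Multiplying by $\gamma^n$ and summing gives $\Lambda$. $\square$

**Proof of Theorem 1.** Let $\mathbb E_k$ denote expectation given the history before iteration $k$, and put $g_k=\|\nabla J(\theta_k)\|$.

*Step 1: moments of the update.* There is a constant $\sigma$ such that $\mathbb E_k\|G_k\|^2\le\sigma^2$ for all $k$. In case (a), the first step from any parameter stays in $\Theta$, and the law of $G_k$ depends only on $\theta_k$. Thus $\|G_k\|\le\operatorname{diam}(\Theta)/\alpha_0$ almost surely. In case (b), the bound follows from $|\hat Q|\le U/(1-\sqrt\gamma)$.

Regard the rollout as the beginning of an infinite trajectory independent of $T,T'$. Conditioning on this trajectory and on $T,T'$ replaces $\hat\psi$ by $\psi_{\theta_k}(x_T,u_T)$. Averaging over $T,T'$ then gives the absolutely convergent series

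$$
\mathbb E_kG_k=\sum_{t,j\ge0}\gamma^{t+j}\,\mathbb E_{\theta_k}\big[r_{t+j}\,\psi_{\theta_k}(x_t,u_t)\big]=\nabla J(\theta_k),
$$

where the last equality is (3) with $n=t+j$. In particular, $g_k\le\mathbb E_k\|G_k\|\le\sigma$.

*Step 2: ascent.* Since $\nabla J$ is $\Lambda$-Lipschitz on the convex set $\Theta$,

$$
J(\theta_{k+1})\ge J(\theta_k)+\alpha_k\langle\nabla J(\theta_k),G_k\rangle-\tfrac{\Lambda}{2}\alpha_k^2\|G_k\|^2. \tag{6}
$$

Taking expectations and summing over $k$ yields

$$
\sum_k\alpha_k\,\mathbb E g_k^2\le\frac{2U}{1-\gamma}+\frac{\Lambda\sigma^2}{2}\sum_k\alpha_k^2<\infty. \tag{7}
$$

*Step 3: the cube.* We have $|g_{k+1}-g_k|\le\Lambda\alpha_k\|G_k\|$ and

$$
g_{k+1}^3-g_k^3=3g_k^2\,(g_{k+1}-g_k)+(g_{k+1}+2g_k)(g_{k+1}-g_k)^2 .
$$

The bounds of Step 1 therefore give

$$
\mathbb E\,|g_{k+1}^3-g_k^3|\le3\Lambda\sigma\,\alpha_k\,\mathbb E g_k^2+3\Lambda^2\sigma^3\alpha_k^2 .
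$$

By (7), the right side is summable. Thus, almost surely, both $\sum_k|g_{k+1}^3-g_k^3|$ and $\sum_k\alpha_kg_k^2$ are finite. The first sum shows that $g_k$ converges. The second, together with $\sum_k\alpha_k=\infty$, forces the limit to be $0$.

By continuity of $\nabla J$, every limit point of $(\theta_k)$ is stationary. If $\Theta$ is compact, every subsequence has a limit point, so $\operatorname{dist}(\theta_k,\Theta^*)\to0$. $\square$

## B Score Estimates: Additional Details

Fix $\theta$ and $x$, and omit them from the notation. Both $\hat m^{\rm plug}$ and $\hat m^{\rm aug}$ are convex combinations of the vectors $s(v_l)$, so both have norm at most $B$.

**Proof of Proposition 1.** The norm bound follows from the preceding observation. The estimate $\hat m^{\rm known}$ is unbiased because $\mathbb E\nabla\hat Z=\int_C\nabla\pi=Zm$.

The joint density of $(v_0,\dots,v_M)$ on $C^{M+1}$ is $\pi(v_0)/(Z\mu(C)^M)$. Since $\hat m^{\rm aug}$ is symmetric in the samples, its integral is unchanged when $\pi(v_0)$ in this density is replaced by $\frac1{M+1}\sum_l\pi(v_l)$. This cancels the denominator of $\hat m^{\rm aug}$ and leaves

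$$
\mathbb E\,\hat m^{\rm aug}=\frac{1}{(M+1)Z\mu(C)^M}\sum_{l=0}^M\int_{C^{M+1}}\nabla\pi(v_l)\,dv_0\cdots dv_M=\frac1Z\int_C\nabla\pi=m.\qquad\square
$$

**Proof of Remark 1.** By independence of the samples, $\mathbb E(1-\hat Z/Z)^2\le\kappa/M$ and $\mathbb E\|\hat m^{\rm known}-m\|^2\le B^2\kappa/M$. The identity

$$
\hat m^{\rm plug}-m=(1-\hat Z/Z)\,\hat m^{\rm plug}+(\hat m^{\rm known}-m)
$$

therefore gives $\mathbb E\|\hat m^{\rm plug}-m\|\le2B\sqrt{\kappa/M}$.

Put $\sigma=2BU/((1-\gamma)(1-\sqrt\gamma))$, so that $\|G_k\|\le\sigma$. Comparing with the update that uses the exact score, to which Step 1 applies, we obtain $g_k\le\sigma$ and $\|\mathbb E_kG_k-\nabla J(\theta_k)\|\le\sigma\sqrt{\kappa/M_k}$. Hence

$$
\mathbb E_k\langle\nabla J(\theta_k),G_k\rangle\ge\tfrac12g_k^2-\frac{\sigma^2\kappa}{2M_k}.
$$

Summing (6) again gives $\sum_k\alpha_k\mathbb E g_k^2<\infty$, and Step 3 is unchanged. $\square$

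## C Counterexamples: Additional Details

**Proof of Proposition 2.** The derivatives of $F$ of order at most two are $O(a)$ as $a\downarrow0$, so $F$ is $C^2$. Also $|F|\le96/200$ on $\Theta$, and $J=(1+F)/2$ by (4). For $a>0$, the derivative $\partial_\varphi F$ vanishes only where $\cos\omega=0$, and at such points $\partial_aF=-a^4(2+\sin\omega)/40\ne0$. Thus $\Theta^*$ is the closed unit disc.

By (4), $G_k=c_k\nabla F(\theta_k)$ with $0\le c_k\le2/(1-\gamma)$. Let $\Lambda_F$ be a Lipschitz constant of $\nabla F$ on $\Theta$, and suppose $\alpha_k\le(1-\gamma)/(2\Lambda_F)$ for all $k$. For $0\le t\le1/\Lambda_F$, as long as the argument lies in $\Theta$,

$$
\frac{d}{dt}F\big(\theta+t\nabla F(\theta)\big)\ge(1-t\Lambda_F)\|\nabla F(\theta)\|^2\ge0 .
$$

So $F$ is nondecreasing along the polygonal path through the iterates while that path is in $\Theta$. We have $F(\theta_0)\ge-3/200$, whereas $F\le-32/200$ on $\partial\Theta$. The path therefore never leaves $\Theta$, and Theorem 1(b) applies.

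Take an outcome on which the conclusion of Theorem 1 holds, and suppose that $\theta_k$ converges. Its limit lies in the unit disc. Follow the polygonal path until it first reaches that disc, either at a finite time or in the limit. On this portion, $a\to0$ through positive values, and a continuous choice of $\varphi$ converges. Hence $\omega\to\infty$ continuously, $a\omega\to1$, and

$$
200F=-(1+o(1))\,\omega^{-5}(2+\sin\omega).
$$

When $\omega$ first reaches $2\pi n-\pi/2$, this quantity is asymptotic to $-(2\pi n)^{-5}$. When $\omega$ later first reaches $2\pi n+\pi/2$, it is asymptotic to $-3(2\pi n)^{-5}$. For large $n$ this contradicts the monotonicity of $F$ along the path. $\square$

**Proof of Proposition 3.** Here $J=F-c$ and $F'=\frac34(1-\theta^2)$, so $\Theta^*=\{-1,1\}$. Since $|s_\theta|\le2F'$, we have $|\hat\psi|\le4F'\le6(1-|\theta|)$. Thus $|G_k|\le K(1-|\theta_k|)$ with $K=6(c+1)/(1-\gamma)$. If every $\alpha_k\le1/K$, the iterates remain in $\Theta$ from any starting point.

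Let $\bar\chi=\frac1M\sum_{l=1}^M\chi(v_l)$. This variable is symmetric about $0$ and has variance $1/M$. We have $\hat m^{\rm plug}=F'\bar\chi/(1+F\bar\chi)$, and averaging over the sign of $\bar\chi$ gives

$$
\mathbb E\,\hat m^{\rm plug}=-F'F\,q(F),\qquad q(y)=\mathbb E\,\frac{\bar\chi^2}{1-y^2\bar\chi^2}\ge\frac1M .
$$

Also $\mathbb E_\theta[\rho(u_0)s_\theta(x_0,u_0)]=F'$ and $\mathbb E_\theta[\rho(u_0)]=F-c$. By (4) and independence of the samples, with $F$ and $F'$ evaluated at $\theta_k$,

$$
\mathbb E_kG_k=F'\big(1-(c-F)F\,q(F)\big)=W'(\theta_k),
$$

where

$$
W(\theta)=F(\theta)-\int_0^{F(\theta)}(c-y)\,y\,q(y)\,dy .
$$

So the algorithm ascends the smooth function $W$ instead of $J$. Since $F(\pm1)=\pm\frac12$,

$$
W(0)=0,\qquad W(\pm1)\le\frac12-\frac{c-1/2}{8M}<-\frac12 .
$$

Let $\Lambda_W$ be a Lipschitz constant of $W'$. Inequality (6), applied to $W$, shows that for all $k$

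$$
\mathbb E\,W(\theta_k)\ge-\tfrac12\Lambda_WK^2\sum_j\alpha_j^2\ge-\tfrac14,
$$

provided $\sum_j\alpha_j^2$ is small enough. If $\operatorname{dist}(\theta_k,\Theta^*)\to0$ almost surely, then Fatou's lemma for the bounded variables $-W(\theta_k)$ would give $\limsup_k\mathbb E\,W(\theta_k)\le-\frac12$, a contradiction. $\square$
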